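# Learning the Projection without Covering the Manifold: Subexponential Sample Complexity under Smoothness and Log-Sobolev Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for learning a $d$-dimensional manifold in $\mathbb R^D$, its nearest-point projection, or a distribution on it require a sample size exponential in $d$. We show that far fewer samples suffice for a nonparametric class of unknown manifolds. We assume dimension-free bounds on the reach, on the Lipschitz constant of the coefficients of the associated diffusion, and on the log-Sobolev constants of its heat kernels. The last bound follows from positive Bakry–Émery curvature and also holds for product tori.

If $k\ge2$ derivatives of the coefficients have Hilbert–Schmidt norm at most $A$, then $\exp\tilde O((A/\varepsilon)^{2/k})$ samples determine the distribution to Wasserstein error $\varepsilon$. They also determine the manifold and its projection in mean square. For products of fixed manifolds, $A$ is of order $\sqrt d$. Under analytic bounds of this size, and with $D$ polynomial in $d$, quasi-polynomially many samples give inverse-polynomial error, although a fresh point is at average distance of order $\sqrt d$ from the training set. For $A$ of order $\sqrt d$ we prove a lower bound with exponent $2/(k+5)$ in place of $2/k$. The estimator is not computationally efficient.

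## 1 Introduction

The manifold hypothesis replaces the ambient dimension $D$ in statistical rates by an intrinsic dimension $d$. The resulting errors have the form $n^{-c/d}$, for the support [1] as well as for the distribution [10]. They become small only when $n$ is exponential in $d$. By then the sample covers the manifold, and returning a random training point is already a consistent generator.

Chen and Slepčev [8] propose to learn the nearest-point projection onto the support and to generate by projecting noised training points. Their finite-sample theory also assumes a covering sample. In their experiments on the tori $\mathbb T^d$, $d\le5$, the required sample size grows like $9.0\cdot3.6^d$, and they regard exponential growth as expected. Yet memorization matters most when the sample is too small to cover the support. This leads to our question: *can an unknown manifold, its projection and its distribution be learned to an accuracy far below the reach, from points that are much farther apart than the reach?*

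We show that they can, under assumptions of smoothness and isoperimetry. The estimator is given no parametrization, topology, symmetry or product structure. Its construction follows two ideas of [8]: the manifold is represented by its projection, and the projection is built in stages, each using the output of the preceding one.

**Our contribution.** The results concern the class in Assumption 2.1. It has a dimension-free reach, Lipschitz constant and heat-kernel log-Sobolev constant, and $k$ derivatives bounded by $A$ in Hilbert–Schmidt norm.

First, we bound the metric entropy of this class (Theorem 2.2).

Second, we deduce that $\exp\tilde O((A/\varepsilon)^{2/k})$ samples suffice for error $\varepsilon$ (Theorem 3.1). The error is absolute: it is not divided by the diameter or by the dimension. For the analytic subclass, which contains the tori of [8], $\exp O(\log^9d)$ samples suffice when the size parameters and $1/\varepsilon$ are polynomial in $d$ (Corollary 3.2). On these tori, at these sample sizes, the memorization score of [8] tends to $0$ for our estimator. It tends to $1$ for one step of noising and projecting below the reach, even with the exact projection (Proposition 3.3).

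Third, we show that the dependence on smoothness is nearly sharp (Theorem 3.4). For suitable class constants, $A\asymp\sqrt d$, $D=2d$, fixed $k$ and $\varepsilon$, and large even $d$, the optimal sample size $n^\star$ satisfies
$$d^{1/(k+5)}\ \lesssim\ \log n^\star\ \lesssim\ d^{1/k}\log^6d .$$

**Manifold estimation.** Minimax rates for fixed $d$ are due to Aamari and Levrard [1] for the support and to Divol [10] for the measure. Under reach and volume bounds alone, exponential dependence on $d$ is necessary for testing the manifold hypothesis [12, 20]. Kiani, Wang and Weber [16] consider positive Ricci curvature, but use it to build nets of size $\varepsilon^{-d}$. For fixed $d$ and $\varepsilon\to0$ the classical rates are better than ours. Our gain is in the dependence on $d$.

**Generative models on manifolds.** Diffusion models attain rates governed by $d$ [4, 13, 18, 23], and Shen, Hsieh and He [22] recover the projection from coarse scores. These rates again have $d$ in the denominator of the exponent. To our knowledge, none of these results gives vanishing error when $n=e^{o(d)}$.

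**Learning with subexponential samples.** Bizeul and Klartag [7] study Lipschitz regression under log-concave measures in this regime. McRae, Romberg and Davenport [19] relate regression on a given manifold to its spectrum. Gatmiry, Kelner and Lee [14] obtain quasi-polynomial bounds for Gaussian mixtures. We share with these works the principle that smooth functions are nearly of low frequency. Our additional difficulty is that the frequencies are defined by the unknown manifold. Small entropy under each possible sampling law does not in general imply learnability when the law is unknown [11].

**Borrowed tools.** We use hypercontractivity as in mixing-time estimates [9], the forward–backward martingale decomposition [17], iteration of an $L^p$ inequality over derivatives as in [2], and coupling by change of measure [15]. The final selection is a tournament in the manner of Birgé [6]. Tests built from Kantorovich potentials also appear in [24].

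**Outline.** Section 2 defines the class and states the entropy bound. Section 3 gives the statistical results and the lower bound. The proofs are in Appendix A.

## 2 Describing projections: population level

For vectors and tensors, $|\cdot|$ is the Euclidean, or Hilbert–Schmidt, norm. We write $\nabla^j$ for the tensor of ambient derivatives of order $j$, and $\mathcal W_2$ for the Wasserstein distance in $\mathbb R^D$.

### 2.1 Regularity of the projection

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact connected manifold without boundary, of dimension $d\ge1$. Let $\mu=e^{-V}\mathrm{vol}_{\mathcal M}$ be a probability measure with $V$ smooth. Write $d_{\mathcal M}$ for the distance to $\mathcal M$ and $\mathcal M_r=\{d_{\mathcal M}<r\}$. If $r$ is at most the reach, the nearest-point projection $\Pi$ is smooth on $\mathcal M_r$, and we set
$$P=\nabla\Pi,\qquad b=\Delta\Pi-\nabla(V\circ\Pi),\qquad F=(\Pi,P,b).$$

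On $\mathcal M$, the matrix $P$ is the orthogonal projector onto the tangent space and $\Delta\Pi$ is the mean curvature vector. Hence
$$dU_t=b(U_t)\,dt+\sqrt2\,P(U_t)\,dW_t \tag{1}$$
is the diffusion on $\mathcal M$ with generator $\Delta_{\mathcal M}-\nabla_{\mathcal M}V\cdot\nabla_{\mathcal M}$. It is reversible for $\mu$. We call the law $\nu_t^x$ of $U_t$, given $U_0=x$, a *heat kernel* of $\mu$.

Fix $0<r\le1$ and $\ell,\beta\ge1$. Unless indicated otherwise, $C$ and $c$ denote positive constants depending only on these three numbers.

**Assumption 2.1.** For an integer $k\ge2$ and a number $A\ge1$:

1. The reach of $\mathcal M$ is at least $r$, and $|\partial_vF|\le\ell$ on $\mathcal M_r$ for all unit vectors $v$.
2. $|\nabla^jF|\le A$ on $\mathcal M_r$ for $0\le j\le k$.
3. Every heat kernel $\nu=\nu_t^x$ satisfies $\mathrm{Ent}_\nu(f^2)\le2\beta\int|\nabla_{\mathcal M}f|^2d\nu$ for smooth $f$.

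Let $\mathcal P_k(A)$ be the set of all such measures in $\mathbb R^D$, of any dimension. Their supports lie in the ball $\mathbb B=\overline B(0,A)$.

**Positive curvature.** Condition 3 holds if $\mathrm{Ric}_\mu:=\mathrm{Ric}+\nabla^2_{\mathcal M}V\ge1/\beta$, by the local log-Sobolev inequality [5, Theorem 5.5.2].

**Products.** Any single pair $(\mathcal M,\mu)$ satisfies the assumption for some parameters. For condition 3, use the same local inequality when $t\le1$, and the Holley–Stroock perturbation lemma when $t\ge1$. Taking products preserves $r,\ell,\beta$ and adds the values of $A^2$. Rotating or appending zero coordinates changes nothing. Thus products of manifolds from a fixed finite list, including $\mathbb T^d$, have $A=O_k(\sqrt d)$.

**Beyond products.** On $(S^2)^m$, let $V$ be a sum of uniformly smooth pair interactions along the edges of a graph of bounded degree. Each derivative of $V\circ\Pi$ has $O_k(m)$ nonzero entries, and its Hessian has bounded row sums. Sufficiently weak interactions therefore give $\mathrm{Ric}_\mu\ge1/2$, $\ell=O(1)$ and $A=O_k(\sqrt d)$. Appendix A.4 exhibits a large family in which the manifold itself varies.

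The Hilbert–Schmidt norm in condition 2 is a real restriction. Operator-norm bounds alone allow $A$ of order $D^{k/2}$, and then our bounds are not subexponential.

### 2.2 Iterated projections and metric entropy

For $0<\varepsilon\le1$ put
$$L=\log(8AD/\varepsilon),\qquad \Gamma=L^6(A/\varepsilon)^{2/k}.$$

**Theorem 2.2.** *Every subset of $\mathcal P_k(A)$ contains an $\varepsilon$-net for $\mathcal W_2$ with at most $\exp(\exp(C\Gamma))$ elements.*

Under a known log-Sobolev measure, the map $F$ has a short approximate description. To use this without knowing $\mu$, we grow the distribution from one point by a cascade
$$Y_{t_{j+1}}=Y_{t_j}+\tau\big[\hat b_j+\kappa(\hat\Pi_j-Y_{t_j})\big]+\sqrt2\,\hat P_j\,(W_{t_{j+1}}-W_{t_j}), \tag{2}$$
where $t_j=j\tau$ and $(\hat\Pi_j,\hat P_j,\hat b_j)=g_j(Y_{t_j})$. Each step diffuses along the described manifold and moves toward its projection.

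The key point is that $g_j$ can be chosen from a small dictionary *determined by the law of $Y_{t_j}$ alone* (Lemma A.4). That law is fixed by the earlier choices, so there are few cascades in total. A coupling then shows that the errors of successive stages are not amplified.

## 3 Learning projections from sparse data

Let $X_{1:n}$ be an i.i.d. sample from $\mu$.

### 3.1 Generalization bound

**Theorem 3.1.** *Let $0<\varepsilon\le1$ and $n\ge\exp(C\Gamma)$. There is an estimator $\hat\mu\in\mathcal P_k(A)$, depending only on the sample, $\varepsilon$ and the class parameters, with the following property. Let $\hat{\mathcal M}$ be its support and $\hat\Pi$ a nearest-point map onto $\hat{\mathcal M}$. For every $\mu\in\mathcal P_k(A)$, with probability at least $1-e^{-\sqrt n}$,*
$$\mathcal W_2(\hat\mu,\mu)\le\varepsilon,\qquad \int d_{\mathcal M}^2\,d\hat\mu\le\varepsilon^2,\qquad\int d_{\hat{\mathcal M}}^2\,d\mu\le\varepsilon^2, \tag{3}$$
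$$\int\sup_{v\perp T_x\mathcal M,\ |v|\le r/2}\big|\hat\Pi(x+v)-\Pi(x+v)\big|^2\,d\mu(x)\le CA\varepsilon. \tag{4}$$

The middle bound in (3) controls the manifold identification error of [8]. When $\varepsilon\ll1/A$, bound (4) says that the learned projection is accurate on the whole normal disc through a typical fresh point.

**Corollary 3.2 (analytic case).** *Consider the measures satisfying conditions 1 and 3 of Assumption 2.1 and $|\nabla^jF|\le A_0a^jj!$ on $\mathcal M_r$ for all $j\ge0$, where $A_0,a\ge1$. For this class the conclusions of Theorem 3.1 hold, with $A_0$ in place of $A$ in (4), as soon as*
$$n\ge\exp\big(C_a\log^9(8A_0D/\varepsilon)\big).$$
*Here $C_a$ depends only on $a,r,\ell,\beta$.*

Products of analytic pairs $(\mathcal M,\mu)$ from a fixed finite list have $A_0=O(\sqrt d)$ and $a=O(1)$.

### 3.2 Memorization

For a probability measure $\nu$, let $p_s(\nu)=\nu\{x:\mathrm{dist}(x,X_{1:n})\le s\}$. The score of [8], evaluated on the law $\nu$ of a generator, is
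$$\mathrm{Memo}(\nu)=\frac1h\int_0^\infty\big(p_s(\nu)-p_s(\mu)\big)_+\,ds,\qquad h=\int\mathrm{dist}(x,X_{1:n})\,d\mu(x).$$

**Proposition 3.3.** *Suppose $|b|\le A$ on $\mathcal M$ and $n\le e^{d/3}/2$. For any $n$ training points, $h\ge d/(6A)$, and every $\nu$ satisfies*
$$\mathrm{Memo}(\nu)\le\frac{6A}d\,\mathcal W_2(\nu,\mu).$$
*If $\nu$ is obtained by adding noise of length at most $\delta$ to training points and projecting exactly onto $\mathcal M$, then $\mathrm{Memo}(\nu)\ge1-12A\delta/d$.*

Suppose $A=O(\sqrt d)$ and $n$ satisfies both this upper bound and the lower bound in Theorem 3.1 or Corollary 3.2. Then a fresh point is at average distance of order $\sqrt d$ from the sample. With high probability $\mathrm{Memo}(\hat\mu)=O(\varepsilon/\sqrt d)$, whereas one step with $\delta=O(1)$ has score $1-O(d^{-1/2})$.

### 3.3 Lower bound

**Theorem 3.4.** *There are absolute constants $r,\ell,\beta$ and, for each $k\ge2$, positive constants $A_k,c_k,d_k$ for which the following holds. Let $d\ge d_k$ be even, $D=2d$ and $0<\varepsilon\le1$. Suppose an estimator has $\mathcal W_2$ error at most $\varepsilon$ with probability at least $2/3$, for every $d$-dimensional $\mu\in\mathcal P_k(A_k\sqrt d)$ with $\mathrm{Ric}_\mu\ge1/2$. Then*
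$$\log n\ge c_k\min\big\{d,\ (\sqrt d/\varepsilon)^{2/(k+5)}\big\}.$$

In particular, no fixed order of smoothness gives a quasi-polynomial bound.

## 4 Conclusion

Under Assumption 2.1, a manifold, its projection and a distribution on it can be learned without covering the manifold. Our guarantees hold on average over the data, not in Hausdorff distance. They concern large $d$ and make no prediction for the small dimensions tested in [8]. They also do not assert that minimizers of the objective in [8] attain these sample sizes.

**Open questions and future work.** Our estimator searches a very large net, and we do not know when a comparable running time is possible. We also do not know whether a log-Sobolev inequality for $\mu$ alone can replace condition 3. The exact exponent, between $2/(k+5)$ and $2/k$, remains to be found.

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

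[2] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.

[3] W. K. Allard. On the first variation of a varifold. *Ann. of Math.* 95, 1972.

[4] I. Azangulov, G. Deligiannidis and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

[5] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[6] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[7] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[8] L. Chen and D. Slepčev. Learning the projection onto the data support: distribution learning that avoids memorization. arXiv:2611.28234.

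[9] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[10] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183, 2022.

[11] R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory* 40, 1994.

[12] C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.

[13] G. Fu, T. Suzuki, W. S. Lee and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.

[14] K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[15] M. Hairer, J. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

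[16] B. Kiani, J. Wang and M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461.

[17] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[18] Y. Lyu, T. M. Nguyen, Y. Qian and X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508.

[19] A. McRae, J. Romberg and M. Davenport. Sample complexity and effective dimension for regression on manifolds. arXiv:2006.07642.

[20] H. Narayanan and S. Mitter. Sample complexity of testing the manifold hypothesis. *NeurIPS*, 2010.

[21] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[22] Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.

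[23] R. Tang and Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.

[24] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

## A Technical appendix

### A.1 Notation and quoted results

A *member* is an element of $\mathcal P_k(A)$. For $\eta\le1$, the ball $\mathbb B$ splits into at most $(5A/\eta)^D$ Borel cells of diameter at most $\eta$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r/2]$, vanishes on $[3r/4,\infty)$ and satisfies $|\chi'|\le5/r$.

Let $\nu$ be a probability measure with smooth positive density on a compact connected manifold, satisfying the inequality in condition 3. Let $Q_t$ be the semigroup of the Dirichlet form $\int|\nabla f|^2d\nu$. We use hypercontractivity, entropy decay [5, Section 5.2] and Talagrand's inequality [21]:
$$\|Q_tf\|_{L^2(\nu)}\le\|f\|_{L^{1+e^{-2t/\beta}}(\nu)}, \tag{5}$$
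$$\mathrm{KL}(\rho Q_t\|\nu)\le e^{-2t/\beta}\,\mathrm{KL}(\rho\|\nu),\qquad \mathcal W_2^2(\rho,\nu)\le2\beta\,\mathrm{KL}(\rho\|\nu). \tag{6}$$

For every $C^1$ ambient vector field $\Xi$, the divergence theorem on $\mathcal M$ gives
$$\int\big(\mathrm{tr}(P\,\nabla\Xi)+b\cdot\Xi\big)\,d\mu=0. \tag{7}$$

### A.2 Proof of Theorem 2.2

We may assume $k\le\lceil L\rceil$. Indeed, lowering $k$ to $\lceil L\rceil$ enlarges the class and changes $\Gamma$ by a factor of at most $e^2$.

**Lemma A.1.** *There is a time $1\le T\le CL$ such that every member $\mu$ has a point $x\in\mathcal M$ with $\mathcal W_2(\nu_T^x,\mu)\le2\varepsilon$.*

*Proof.* Letting $t\to\infty$ in condition 3 gives the same inequality for $\mu$. On $\mathcal M$, the map $F$ is Lipschitz for the Euclidean distance with constant $\ell'=\ell+2A/r$. Two solutions of (1) driven by the same noise therefore satisfy
$$\mathbb E|U_T-U_T'|^2\le e^{4\ell'^2T}\,\mathbb E|U_0-U_0'|^2.$$

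Use cells of diameter $\eta=\varepsilon e^{-2\ell'^2T}$. Let $\rho$ be $\mu$ conditioned on a cell of largest mass, and let $x\in\mathcal M$ lie in that cell. The law $\rho_T$ at time $T$ of (1) started from $\rho$ satisfies $\mathcal W_2(\nu_T^x,\rho_T)\le\varepsilon$. By (6),
$$\mathcal W_2^2(\rho_T,\mu)\le2\beta e^{-2T/\beta}D\log(5A/\eta)\le CDA^2(L+T)e^{-2T/\beta}.$$
This is at most $\varepsilon^2$ when $T$ is a large enough multiple of $L$. ∎

**Parameters.** Put $\alpha=\varepsilon^2/(16A^2)$. Choose $2\le p_0\le CL$ and $\kappa=200\ell^2p_0$ so that
$$(1+p_0\kappa T)\,2^{-p_0}\le\alpha. \tag{8}$$
Next put $\theta=c\varepsilon/L^2$, with $c\le1$ small enough that
$$\theta\le\min\Big\{\frac r{32},\frac1{192\ell}\Big\},\qquad H:=\frac{\kappa^2\theta^2T}4\le\frac{\varepsilon^2}{16\beta p_0}. \tag{9}$$
Finally, for a large absolute constant $C_1$, put
$$J=\lceil C_1\kappa^4A^4T^2/(\alpha\theta^4)\rceil,\qquad \tau=T/J\le1,\qquad \gamma=\alpha/(4J).$$
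The logarithms of $J$, $1/\theta$ and $1/\gamma$ are at most $CL$.

In the next two lemmas, $\nu$ is a heat kernel of an arbitrary member, $\|\cdot\|_p$ is the norm of $L^p(\nu)$, and $\nabla_\nu$ is the derivative along the support of $\nu$. At time zero $\nu$ is a point mass, and the proofs apply with $\nabla_\nu=0$ and $Q_t=I$.

**Lemma A.2.** *Let $2\le p\le CL^2$, $\omega,B\ge1$ and $0<\xi\le1$, with $\log(B/\xi)\le CL$ and $\log m\le CL^2$. The $B$-Lipschitz maps $\mathbb R^D\to\mathbb R^m$ bounded by $B$ can be split into at most $\exp(\exp(C\omega^2p^2L^2))$ classes so that the difference $f$ of any two maps in one class satisfies*
$$\|f\|_p\le\omega^{-1}\|\nabla_\nu f\|_p+\xi. \tag{10}$$

*Proof.* **1. Smoothing.** Put $s=1/(2p\omega^2)$, and let $(x_t)_{t\le s}$ be the stationary diffusion with semigroup $Q_t$. For smooth $f$, let $M$ be the martingale part of $f(x_t)$, and $M'$ that of the reversed process $f(x_{s-t})$. The drift terms cancel, so
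$$f(x_s)-f(x_0)=\tfrac12(M_s-M_s').$$
Itô's formula and Hölder's inequality give
$$\frac d{dt}\mathbb E|M_t|^p\le p(p-1)\big(\mathbb E|M_t|^p\big)^{1-2/p}\|\nabla_\nu f\|_p^2 .$$
Hence $M_s$, and likewise $M_s'$, has $L^p$ norm at most $\sqrt{2ps}\,\|\nabla_\nu f\|_p$. Conditioning on $x_0$ yields
$$\|f-Q_sf\|_p\le\omega^{-1}\|\nabla_\nu f\|_p.$$
This extends to Lipschitz $f$ by density. It remains to arrange that $\|Q_sf\|_p\le\xi$.

**2. A Hilbert–Schmidt bound.** Put $\eta=\frac14(\xi/2B)^{p/2}$ and $m_0=(5A/\eta)^D$. Let $E$ be conditional expectation under $\nu$ with respect to a partition of $\mathbb B$ into at most $m_0$ cells of diameter at most $\eta$. Define $t$ by $e^{2t/\beta}=\log m_0$, and let $p'=1+1/\log m_0$. Summing over cells $S$ of positive mass, (5) and concavity give
$$\|Q_tE\|_{\mathrm{HS}}^2=\sum_S\frac{\|Q_t\mathbf 1_S\|_2^2}{\nu(S)}\le\sum_S\nu(S)^{2/p'-1}\le m_0^{2-2/p'}\le e^2 .$$

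Let $\mathsf P$ be the spectral projection of the negative generator of $Q$ onto $[0,\Lambda]$, where $\Lambda=s^{-1}\log(1/\eta)$. Then $\|\mathsf PQ_sE\|_{\mathrm{HS}}\le e^{1+\Lambda t}$. So $\mathsf PQ_sE$ has at most
$$N=e^2\eta^{-2}(\log m_0)^{\beta\Lambda}$$
singular values above $\eta$. Since $\log(1/\eta)\le CpL$ and $\log\log m_0\le CL$, we have $\log N\le C\omega^2p^2L^2$.

**3. Covering.** For a map $u$ as in the statement, write
$$Q_su=Q_s(u-Eu)+(I-\mathsf P)Q_sEu+\mathsf PQ_sEu.$$
Each of the first two terms has $L^2$ norm at most $B\eta$. The third is within $B\eta$ of the ball of radius $B$ in a fixed space of dimension at most $mN$. Thus at most $(3/\eta)^{mN}$ balls of radius $4B\eta$ in $L^2$ cover all the maps $Q_su$.

Assign each $u$ to one such ball. For a difference $f$ within a class, $\|Q_sf\|_2\le8B\eta$ and $|Q_sf|\le2B$. Interpolation gives $\|Q_sf\|_p\le2B(4\eta)^{2/p}=\xi$. ∎

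A *rule* is a Borel map $g=(g^\Pi,g^P,g^b)$ on $\mathbb R^D$, with values in the same space as $F$, such that $|g|\le A$. For a member $\mu$, define
$$\mathrm{Bad}(\mu,g)=\Big\{y:\ d_{\mathcal M}(y)\le\theta,\ \text{ and }\ |g(y)-F(y)|>3\ell\theta\ \text{ or }\ |g^\Pi(y)-\Pi(y)|>\tfrac\theta{32}\Big\}.$$

**Lemma A.3.** *There is $K\le\exp(\exp(C\Gamma))$ such that each heat kernel $\nu$ has a list of at most $K$ rules with the following property. For every member $\mu$, whether or not $\nu$ is one of its heat kernels, the list contains a rule $g$ such that $\overline B(x,\theta)\cap\mathrm{Bad}(\mu,g)=\emptyset$ for all $x$ outside a set of $\nu$-measure at most $\gamma^3$.*

*Proof.* The maps $F$ have different domains. We first group members whose tubes nearly agree, and then compare their derivatives using a common weight.

Put $\zeta=\theta/64$ and $\xi=\zeta/48$. Choose $2\le p\le CL$ and $1\le\lambda\le CL$ with
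$$3^{1-p}\le\gamma^3,\qquad 36A\sqrt D\,r^{-1}e^{-\lambda r/4}\le\xi. \tag{11}$$

**1. Group the tubes.** Apply Lemma A.2 to the functions $\phi=\min(d_{\mathcal M},r)$, with exponent $\lambda p$, with $\omega=192/r$, and with additive error $r/96$. This splits the members into at most $\exp(\exp(CL^6))$ groups.

Fix a group and one of its functions $\phi_0$. Every $\phi$ in the group has $\|\phi-\phi_0\|_{\lambda p}\le r/48$. For two members $\mu,\mu'$ of the group, Markov's inequality shows that
$$\mathcal E=\{|\phi-\phi_0|>r/16\}\cup\{|\phi'-\phi_0|>r/16\}$$
has $\nu(\mathcal E)\le2\cdot3^{-\lambda p}$.

Define the weight $w=\exp(-\lambda(\phi_0-r/8)_+)$ and the open set $O=\mathcal M_{r/2}\cap\mathcal M'_{r/2}$. Outside $O\cup\mathcal E$ we have $\phi_0\ge7r/16$. Therefore
$$\|w\mathbf 1_{O^c}\|_p\le e^{-\lambda r/4}+\nu(\mathcal E)^{1/p}\le3e^{-\lambda r/4}. \tag{12}$$

**2. Group the derivatives.** For $j\le k$, let $u_j=\chi(d_{\mathcal M})\nabla^jF$, extended by zero. These maps are bounded by $A$. For $j<k$ they are $(6A/r)$-Lipschitz, and $\nabla u_j=u_{j+1}$ on $\mathcal M_{r/2}$.

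Within each group, apply Lemma A.2 to $wu_j$ for each $j<k$, with exponent $p$, error $\xi$, $B=CA\lambda$ and
$$\omega=2\lambda+2(12A/\zeta)^{1/k}.$$
The target dimension is at most $3D^{k+2}\le e^{CL^2}$, as required. Since $k\ge2$, we have $\omega^2\le CL^2(A/\varepsilon)^{2/k}$. The common refinement of these partitions, over all groups, therefore has at most $\exp(\exp(C\Gamma))$ classes.

**3. Iterate.** Let $\mu,\mu'$ be in the same class and put $f_j=w(u_j-u_j')$. We have $|\nabla_\nu w|\le\lambda w$. On $O$ we have $\nabla(u_j-u_j')=u_{j+1}-u_{j+1}'$, and elsewhere $|\nabla_\nu(u_j-u_j')|\le12A\sqrt D/r$. By (11) and (12),
$$\|\nabla_\nu f_j\|_p\le\lambda\|f_j\|_p+\|f_{j+1}\|_p+\xi\qquad(j<k).$$
Insert this in (10) and use $\omega\ge2\lambda$. The result is $\|f_j\|_p\le\frac2\omega\|f_{j+1}\|_p+4\xi$. Since $\omega\ge4$ and $|f_k|\le2A$,
$$\|f_0\|_p\le2A(2/\omega)^k+8\xi\le\zeta/3 .$$
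Hence $\mathcal E\cup\{|f_0|>\zeta\}$ has measure at most $3^{1-p}\le\gamma^3$.

**4. Form the list.** From each class take one member $\mu'$, and put on the list the map $g=F'$, extended by zero outside $\mathcal M_r'$. Let $\mu$ be in the class of $\mu'$, and let $x$ lie outside the exceptional set of Step 3. Suppose $|y-x|\le\theta$ and $d_{\mathcal M}(y)\le\theta$.

Then $d_{\mathcal M}(x)\le r/16$, so $\phi_0(x)\le r/8$ and $d_{\mathcal M'}(x)\le3r/16$. Thus $w(x)=1$ and $|F(x)-F'(x)|=|f_0(x)|\le\zeta$. The ball $\overline B(x,\theta)$ lies in both tubes, so on it
$$|F-F'|\le\zeta+2\ell\theta\le3\ell\theta.$$
As $\nabla(\Pi-\Pi')=P-P'$, we also get $|\Pi(y)-\Pi'(y)|\le\zeta+3\ell\theta^2\le\theta/32$. Therefore $y\notin\mathrm{Bad}(\mu,g)$. ∎

This list depends on the heat kernel, which is unknown. The next lemma removes that dependence.

**Lemma A.4.** *For every Borel probability measure $\rho$ on $\mathbb R^D$ there is a dictionary $\mathcal D(\rho)$ of at most $K^{1/\gamma}$ rules with the following property. Let $\nu$ be a heat kernel of a member $\mu$. Let $U,Y$ be random vectors and $\mathcal A$ an event such that*
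$$Y\sim\rho,\qquad|U-Y|\le\theta\ \text{ on }\mathcal A,\qquad\mathbb P(\mathcal A,\ U\in\cdot\,)\le2\nu.$$
*Then some $g\in\mathcal D(\rho)$ satisfies $\mathbb P(\mathcal A,\ Y\in\mathrm{Bad}(\mu,g))\le4\gamma$.*

*Proof.* Call a Borel set $S$ *tame* if there is a list of at most $K$ rules such that each member $\tilde\mu$ has a rule $g$ on the list with $\rho(S\cap\mathrm{Bad}(\tilde\mu,g))\le2\gamma^2$. Borel subsets of tame sets are tame.

Choose disjoint tame sets $S_1,\dots,S_m$, each of mass greater than $\gamma$, with $m$ maximal. Then $m<1/\gamma$. Let $S_*$ be their union. By maximality, every tame set $S$ has $\rho(S\setminus S_*)\le\gamma$.

Let $\mathcal D(\rho)$ consist of the rules that vanish off $S_*$ and agree on each $S_i$ with a rule from the list of $S_i$. This dictionary depends only on $\rho$. For every member $\mu$ it contains a rule $g$ with $\rho(S_*\cap\mathrm{Bad}(\mu,g))\le2\gamma$.

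Now take $U,Y,\mathcal A$ as in the statement, and put $S=\{y:\mathbb P(\mathcal A\mid Y=y)>\gamma\}$. For any member $\tilde\mu$, let $\tilde g$ be its rule on the list of $\nu$ from Lemma A.3. Then
$$\rho(S\cap\mathrm{Bad}(\tilde\mu,\tilde g))\le\gamma^{-1}\,\mathbb P(\mathcal A,\ Y\in\mathrm{Bad}(\tilde\mu,\tilde g))\le2\gamma^2 .$$
So $S$ is tame. For the rule $g\in\mathcal D(\rho)$ found above,
$$\mathbb P(\mathcal A,\ Y\in\mathrm{Bad}(\mu,g))\le\mathbb P(\mathcal A,\ Y\notin S)+\rho(S\setminus S_*)+\rho(S_*\cap\mathrm{Bad}(\mu,g))\le4\gamma.\qquad∎$$

*Proof of Theorem 2.2.* We count the cascades and then show that one of them follows any given member.

**1. Count the cascades.** Choose $Y_0$ from a fixed $\theta/2$-net of $\mathbb B$. For $j=0,\dots,J-1$, choose $g_j\in\mathcal D(\mathrm{Law}(Y_{t_j}))$ and apply (2). The output $\bar Y$ is the nearest point of $\mathbb B$ to $Y_T$. The number of possible output laws is at most
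$$(10A/\theta)^DK^{J/\gamma}\le\exp(\exp(C\Gamma)).$$
Between grid times we define $Y_t$ by (2), with $t$ in place of $t_{j+1}$ and $t-t_j$ in place of $\tau$.

**2. Couple with the diffusion.** Fix a member $\mu$, take $x$ from Lemma A.1, and choose $Y_0$ within $\theta/2$ of $x$. Let $[z]_\theta$ be the nearest point to $z$ in $\overline B(0,\theta)$. Using the same Brownian motion as in (2), solve
$$dU_t=\big(b(U_t)+P(U_t)v_t\big)dt+\sqrt2P(U_t)\,dW_t,\qquad v_t=\kappa[Y_t-U_t]_\theta,\qquad U_0=x.$$
Here $b$ and $P$ are extended from $\mathcal M$ as bounded Lipschitz maps. Put
$$R_t=\exp\Big(-\frac1{\sqrt2}\int_0^tv\cdot dW-\frac14\int_0^t|v|^2\Big).$$
The control $v$ is bounded. By Girsanov's theorem, $U$ solves (1) up to time $t$ under $R_t\,d\mathbb P$. In particular, $U$ stays on $\mathcal M$.

The processes up to time $t_j$ depend only on $g_0,\dots,g_{j-1}$. For the event $\mathcal A_j=\{|Y_{t_j}-U_{t_j}|\le\theta,\ R_{t_j}\ge\frac12\}$ we have
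$$\mathbb P(\mathcal A_j,\ U_{t_j}\in S)\le2\,\mathbb E\big[R_{t_j}\mathbf 1_S(U_{t_j})\big]=2\nu^x_{t_j}(S).$$
We may therefore choose $g_j$ by Lemma A.4, successively for $j=0,\dots,J-1$.

**3. Control the failures.** Put $Z_t=Y_t-U_t$. Let $\sigma$ be the first time in $[0,T]$ at which one of the following occurs, with $\sigma=\infty$ if none does:

- (a) $R_t=1/2$.
- (b) $t=t_j$ and $Y_{t_j}\in\mathrm{Bad}(\mu,g_j)$ for some $j<J$.
- (c) $t\in[t_j,t_{j+1}]$ and $|Y_t-Y_{t_j}|=\theta/32$.
- (d) $|Z_t|=\theta$.

We show that each of these stops the process with probability at most $\alpha$.

For (a), the martingale in $\log R$ has quadratic variation at most $2H$, and it must move by at least $\log2-H\ge1/2$. The exponential martingale inequality bounds the probability by $e^{-1/(16H)}\le e^{-p_0}\le\alpha$.

If the process stops at $t_j$ through (b), then $\mathcal A_j$ holds by continuity. The total probability is at most $4\gamma J=\alpha$.

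For (c), on $\{\sigma>t_j\}$ we have $|Y_{t_j}|\le A+1$. The drift of $Y$ on the next interval is then at most $4\kappa A$, and its diffusion matrix has norm at most $\sqrt2A$. Doob's inequality bounds the fourth moment of the largest increment by an absolute multiple of $\kappa^4A^4\tau^2$. Markov's inequality and a sum over $j$ give at most $C_1\kappa^4A^4T^2/(J\theta^4)\le\alpha$.

For (d), let $t\in[t_j,t_{j+1})$ with $t<\sigma$, and write $y=Y_{t_j}$. Then $d_{\mathcal M}(y)\le\theta$, $y\notin\mathrm{Bad}(\mu,g_j)$ and $|y-U_t|\le2\theta$. Hence $|g_j(y)-F(U_t)|\le5\ell\theta$. Moreover,
$$\begin{aligned}\hat\Pi_j-y-P(U_t)Z_t={}&-Z_t+(I-P(U_t))(Y_t-y)+\big[\hat\Pi_j-\Pi(y)\big]\\&+\big[\Pi(y)-U_t-P(U_t)(y-U_t)\big].\end{aligned}$$
Each of the last three terms has norm at most $\theta/32$. For the final one, this follows from the Taylor bound $2\ell\theta^2$ and (9). Consequently, before $\sigma$,
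$$dZ_t=(-\kappa Z_t+e_t)\,dt+\sqrt2\,\Sigma_t\,dW_t,\qquad|e_t|\le\kappa\theta/4,\qquad|\Sigma_t|\le5\ell\theta .$$

By Itô's formula and $\kappa=200\ell^2p_0$, the drift of $|Z_t|^{p_0}$ is at most
$$p_0\kappa|Z_t|^{p_0-2}\big(-|Z_t|^2+\tfrac14\theta|Z_t|+\tfrac18\theta^2\big).$$
This is nonpositive for $|Z_t|\ge\theta/2$, and at most $p_0\kappa(\theta/2)^{p_0}$ otherwise. Therefore
$$\mathbb E|Z_{\sigma\wedge T}|^{p_0}\le(1+p_0\kappa T)(\theta/2)^{p_0}.$$
By (8), case (d) has probability at most $\alpha$.

**4. Compare the laws.** On $\{\sigma=\infty\}$ we have $|\bar Y-U_T|\le\theta$, and in all cases $|\bar Y-U_T|\le2A$. So
$$\mathcal W_2(\mathrm{Law}\,\bar Y,\mathrm{Law}\,U_T)\le\theta+2A\sqrt{4\alpha}\le2\varepsilon.$$
Also $\mathrm{KL}(\mathrm{Law}\,U_T\|\nu_T^x)\le\mathbb E[-\log R_T]\le H$. By (6) and (9), $\mathcal W_2(\mathrm{Law}\,U_T,\nu_T^x)\le\varepsilon$. Lemma A.1 now gives $\mathcal W_2(\mathrm{Law}\,\bar Y,\mu)\le5\varepsilon$.

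Thus the balls of radius $5\varepsilon$ around the output laws cover the class. Given a subset, pick one of its elements from each ball that meets it. These elements form a $10\varepsilon$-net. Replacing $\varepsilon$ by $\varepsilon/10$ changes $\Gamma$ by a bounded factor. ∎

### A.3 Proofs for Sections 3.1 and 3.2

*Proof of Theorem 3.1.* **1. Select a candidate.** Let $\varepsilon'=\varepsilon/4$, and let $\mathcal N$ be an $\varepsilon'$-net from Theorem 2.2. Consider a pair $\mu_1,\mu_2\in\mathcal N$ at distance at least $3\varepsilon'$. Kantorovich duality gives continuous functions $f_1,f_2$ on $\mathbb B$ with
$$f_1(x)-f_2(y)\le|x-y|^2,\qquad\int f_1\,d\mu_1-\int f_2\,d\mu_2\ge9\varepsilon'^2.$$
Normalize them so that $\int f_2\,d\mu_2=0$, and put $\varphi(z)=\min_{y\in\mathbb B}\{f_2(y)+2|z-y|^2\}$. The oscillation of $\varphi$ on $\mathbb B$ is at most $8A^2$, and
$$f_1(x)-2|x-z|^2\le\varphi(z)\le f_2(y)+2|z-y|^2 .$$
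Hence $\int\varphi\,d\mu\ge7\varepsilon'^2$ if $\mathcal W_2(\mu,\mu_1)\le\varepsilon'$, and $\int\varphi\,d\mu\le2\varepsilon'^2$ if $\mathcal W_2(\mu,\mu_2)\le\varepsilon'$.

Declare $\mu_1$ the winner of this match if the sample mean of $\varphi$ exceeds $4.5\varepsilon'^2$, and $\mu_2$ otherwise. Let $\hat\mu$ be the first undefeated element of $\mathcal N$, or its first element if there is none.

Fix $\mu_*\in\mathcal N$ within $\varepsilon'$ of $\mu$. By Hoeffding's inequality, $\mu_*$ loses a match with probability at most
$$|\mathcal N|\exp\big(-n\varepsilon'^4/(6A^4)\big)\le e^{-\sqrt n},$$
provided the constant in $n\ge\exp(C\Gamma)$ is large enough. If $\mu_*$ loses no match, every undefeated element is within $3\varepsilon'$ of it. This proves the first bound in (3). The other two follow from it.

**2. Compare tangent spaces.** Apply (7) for $\hat\mu$ to $\Xi(y)=\chi(d_{\mathcal M}(y))(y-\Pi y)$. This gives
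$$\int\chi(d_{\mathcal M})\,\mathrm{tr}\big(\hat P(I-P)\big)\,d\hat\mu\le(A+5/r)\varepsilon .$$
Replacing $P(y)$ by $P(\Pi y)$ changes the trace by at most $A\ell\,d_{\mathcal M}(y)$. For orthogonal projectors, $\mathrm{tr}(\hat P(I-P))=|\hat P(I-P)|^2$. Thus $\psi(y)=|\hat P(y)(I-P(\Pi y))|$ satisfies
$$\int\chi(d_{\mathcal M})\,\psi^2\,d\hat\mu\le CA\varepsilon.$$

**3. Compare projections.** Couple $X\sim\mu$ and $\hat X\sim\hat\mu$ optimally, and put $s=|X-\hat X|$. Let $v\perp T_X\mathcal M$ with $|v|\le r/2$, so that $\Pi(X+v)=X$.

If $s>r/4$, then $|\hat\Pi(X+v)-X|\le s+2|v|\le5s$.

If $s\le r/4$, then $|\hat P(\hat X)v|\le\psi(\hat X)+2\ell s$. The point $\hat X+(I-\hat P(\hat X))v$ projects to $\hat X$. Both it and $X+v$ lie in $B(\hat X,r)$, where $\hat\Pi$ is $\ell$-Lipschitz. Hence $|\hat\Pi(X+v)-X|\le C(s+\psi(\hat X))$.

Taking the supremum over $v$, squaring and integrating proves (4). ∎

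*Proof of Corollary 3.2.* Put $L_0=\log(8A_0D/\varepsilon)$, $k=\lceil L_0\rceil$ and $A=A_0(ak)^k$. The analytic class is a subset of $\mathcal P_k(A)$. We have $(A/\varepsilon)^{2/k}\le e^2a^2k^2$ and $L\le C_aL_0\log L_0$, so $\Gamma\le C_aL_0^9$. Run the preceding proof with a net inside this subset. Steps 2 and 3 use condition 2 only through the bound on $|\hat F|$, which is now $A_0$. ∎

*Proof of Proposition 3.3.* We use a form of the monotonicity formula [3]. Fix $y$, and put $u(x)=|x-y|$ and $m(\lambda)=\int e^{-\lambda u}d\mu$. Identity (7) with $\Xi=e^{-\lambda u}(x-y)$ gives
$$d\cdot m(\lambda)\le-(\lambda+A)\,m'(\lambda).$$
Integrating yields $m(A)\le2^{-d}$, and hence $\mu(B(y,d/(3A)))\le e^{d/3}2^{-d}\le e^{-d/3}$. The balls of this radius around the training points carry mass at most $1/2$. Therefore $h\ge d/(6A)$.

The integral $\int|p_s(\nu)-p_s(\mu)|\,ds$ is the $\mathcal W_1$ distance between the images of $\nu$ and $\mu$ under a 1-Lipschitz function. It is therefore at most $\mathcal W_2(\nu,\mu)$, which gives the upper bound on the score.

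Finally, a noised and projected point is within $2\delta$ of its training point. So $p_s(\nu)=1$ for $s\ge2\delta$, and the integral in the score is at least $h-2\delta$. ∎

### A.4 Proof of Theorem 3.4

We perturb a product of spheres by a random function with $3^q$ coefficients, where $7\le q\le d/2$ is chosen at the end. Constants $C_k$ depend only on $k$, and $\|\cdot\|$ is the operator norm of a multilinear map.

**1. The random function.** For $x\in(\mathbb R^3)^q$ with nonzero blocks, put
$$\pi(x)=(x_i/|x_i|)_{i\le q},\qquad\Phi(x)=\bigotimes_{i\le q}x_i/|x_i|.$$
We claim that $\|\nabla^j\Phi\|\le C_j$ wherever all $|x_i|\ge1/8$, independently of $q$.

Let $v$ be a unit vector. The factor $u_i(t)$ of $\Phi(x+tv)$ extends holomorphically to a complex disc of absolute radius. There it satisfies $u_i\cdot u_i=1$ for the bilinear product, and $|\mathrm{Im}\,u_i|\le C|v_i|$. Its squared Hermitian norm is thus
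$$1+2|\mathrm{Im}\,u_i|^2\le1+C|v_i|^2.$$
The product over $i$ is at most $e^C$. Cauchy's estimates and polarization prove the claim.

Let $G$ be a standard Gaussian vector in $\mathbb R^{3^q}$ and put $f_G=\langle G,\Phi\rangle$. Let $\Omega=\{x:1/4<|x_i|<2\text{ for all }i\}$. By the claim, the Gaussian process $(x,v)\mapsto\partial_v^jf_G(x)$ on $\Omega\times B(0,1)$ has bounded variance, and its canonical distance is at most $C_j$ times the Euclidean one. Its index set lies in a ball of radius $3\sqrt q$ in $\mathbb R^{6q}$. The Sudakov–Fernique inequality bounds its expected absolute supremum by $C_jq$. So, with probability at least $0.99$,
$$\max_{j\le k+3}\ \sup_\Omega\|\nabla^jf_G\|\le C_kq.$$
Call such a $G$ *good*.

Put $g=af_G$ with $a=c_0q^{-(k+4)/2}$, where $c_0>0$ is small depending on $k$. For good $G$, the derivatives of $g$ up to order $k+3$ have operator norm at most $\varsigma=C_kc_0q^{-(k+2)/2}$ on $\Omega$.

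**2. The perturbed manifold.** Let $\mathcal M_g\subset\mathbb R^N$, $N=3q+1$, be the graph of $g$ over $(S^2)^q$. Equip it with the image of the uniform measure. Since $g$ is homogeneous of degree zero in each block, its gradient is tangent to the spheres. Thus $V=\frac12\log(1+|\nabla g|^2)$ up to a constant.

Let $(y,z)$ be at distance less than $1/4$ from $\mathcal M_g$. Any nearest point $(x,g(x))$ has $x\in B(y,1/4)$ and satisfies the first-order condition
$$x=\pi\big(y+(z-g(x))\nabla g(x)\big).$$
The right side is $C\varsigma$-Lipschitz in $x$ on that ball, so the solution is unique. The reach is therefore at least $1/4$.

Differentiate this equation repeatedly in $(y,z)$. At each order, the highest derivative of $x$ is multiplied by a matrix within $1/2$ of the identity. The derivatives of $\pi$ are bounded in operator norm independently of $q$, because $\pi$ acts blockwise. By induction, the derivatives of $x$ of orders $1,\dots,k+2$ are bounded by $C_k$. The map $(z-g(x))\nabla g(x)$ and its derivatives up to order $k+2$ are then bounded by $C_k\varsigma$. With $\Pi_0(y,z)=(\pi(y),0)$, we conclude that
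$$\|\nabla^j(\Pi_g-\Pi_0)\|\le C_k\varsigma\quad(0\le j\le k+2),\qquad\|\nabla^j(V\circ\Pi_g)\|\le C_k\varsigma\quad(1\le j\le k+1).$$

A tensor $S$ with $j$ indices satisfies $|S|\le N^{(j-1)/2}\|S\|$, and taking a Laplacian costs a factor of at most $N$. For small $c_0$ it follows that
$$|\nabla^j(F_g-F_0)|\le C_kN^{(k+2)/2}\varsigma\le1\qquad(0\le j\le k).$$
The unperturbed map $F_0$ acts blockwise, so $|\partial_vF_0|\le C$ and $|\nabla^jF_0|\le C_k\sqrt q$.

For a unit tangent vector $v$, the Gauss equation reads
$$\mathrm{Ric}_\mu(v,v)=\langle\Delta\Pi,\nabla^2\Pi(v,v)\rangle-|\nabla^2\Pi(v,P\,\cdot)|^2+\nabla^2(V\circ\Pi)(v,v).$$
This equals $1$ on $(S^2)^q$, and the perturbation changes it by at most $C_kN\varsigma\le1/2$.

Let $\mu_G$ be the product of $m=\lfloor d/(2q)\rfloor$ copies of this measure and $d/2-mq$ uniform spheres. It has dimension $d$ and lies in $\mathbb R^{2d}$. For good $G$ it has $\mathrm{Ric}_\mu\ge1/2$ and belongs to $\mathcal P_k(A_k\sqrt d)$, with $r=1/4$, $\beta=2$ and an absolute $\ell$.

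**3. Two indistinguishable draws.** Suppose $nm\le3^q/2$. A sample of size $n$ from $\mu_G$ consists of points on spheres that are independent of $G$, together with $nm$ linear functionals of $G$. Let $G'$ be a second, conditionally independent draw from the law of $G$ given the sample.

Conditionally on the sample, $G-G'$ is Gaussian with covariance $2I$ on a subspace of dimension at least $3^q/2$. Under the uniform measure, $\int\Phi\Phi^\top=3^{-q}I$. Since $q\ge7$, Chebyshev's inequality gives, with probability at least $0.99$,
$$\|f_G-f_{G'}\|_{L^2}^2=3^{-q}|G-G'|^2\ge1/2 .$$

For good $G'$, the function $g'=af_{G'}$ is 1-Lipschitz on $(S^2)^q$. The distance from $(x,g(x))$ to its graph is then at least $|g(x)-g'(x)|/\sqrt2$. On these events, since $m\ge d/(4q)$,
$$\mathcal W_2^2(\mu_G,\mu_{G'})\ge\frac{ma^2}4\ge\frac{c_0^2\,d}{16\,q^{k+5}}. \tag{13}$$

Take $q=\lfloor c'\min\{d,(\sqrt d/\varepsilon)^{2/(k+5)}\}\rfloor$, with $c'\le1/2$ small enough, depending on $k$, that the right side of (13) exceeds $4\varepsilon^2$. For large $d$ we have $q\ge7$.

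With probability at least $0.66$, $G$ is good and the estimator is within $\varepsilon$ of $\mu_G$. The same holds for $G'$, which has the same joint law with the sample. So with probability at least $0.31$, both events occur and (13) holds. This contradicts the triangle inequality.

Hence $n>3^q/(2m)\ge3^q/d$. Since $q\ge c'd^{1/(k+5)}-1$, the term $\log d$ is negligible for large $d$, and the theorem follows. ∎
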